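Claude

*Autonomous unpublished manuscript*

# Least Squares Q-Learning for Optimal Stopping with Polylogarithmic Overhead

## Abstract

We study discounted optimal stopping with $s$ linear features. The least squares Q-learning algorithm of Yu and Bertsekas converges with a constant stepsize and stays within $O(1/t)$ of the solution of the sample-based projected equation, but each iteration reexamines all previously visited states. We obtain both conclusions, for the same stepsizes and on general state spaces, with memory and work per iteration that are polylogarithmic in $t$ for fixed $s$. No density, margin, or boundedness-of-iterates assumption is needed. We also show that the best accuracy attainable in one pass over $T$ transitions with $M$ bits of memory is $T^{-1}M^{-3/(2s)}$, up to logarithmic factors.

## 1 Introduction

In an optimal stopping problem one observes a Markov chain and decides at each step whether to pay a terminal cost and stop, or to pay a running cost and go on. For large state spaces, Tsitsiklis and Van Roy [TV99] approximate the cost of continuing by a linear combination of $s$ features. They show that the resulting projected Bellman equation has a unique solution $r^*$, and they compute it by stochastic approximation. Choi and Van Roy [CV06] give a scaled version of this method, and Bhandari, Russo, and Singal [BRS18] give a finite-time analysis.

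A natural benchmark for these methods is the solution $\tilde r_t$ of the projected equation formed from the first $t$ transitions, the analogue of least squares temporal differences (LSTD). Yu and Bertsekas [YB07, Props. 1 and 2] prove, for finite chains with discount factor $\alpha$, that their least squares Q-learning iterates satisfy

$$r_t\to r^*,\qquad \sup_t\, t\,|r_t-\tilde r_t|<\infty$$

with probability one (w.p.1), for every stepsize $\gamma\in(0,\frac{2}{1+\alpha})$. Each iteration, however, repartitions all sampled states into stopping and continuation states. Until the state space is exhausted, memory and work per iteration therefore grow linearly with $t$.

Two cheaper variants are proposed in [YB07]. Convergence of the first is left open there, and the second can converge more slowly than $t^{-1/2}$. The Zap Q-learning algorithm of Chen, Devraj, Bušić, and Meyn [CDBM19] has constant overhead and is designed for optimal asymptotic covariance, which concerns the coarser scale $t^{-1/2}$. Its convergence is proved under a density assumption and assumed boundedness of the iterates.

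We show that the full guarantee of [YB07] does not require linear overhead.

- One version of our algorithm has both properties displayed above, for the same stepsizes. Its memory and work per iteration are $O(\log^{4s+1}t)$, whatever the size of the state space (Props. 1 and 2).
- A plainer version needs only $O(s^2\log t+s\log^3t)$. Its distance from $\tilde r_t$ is always $O(\log^2t/t)$, and it is $O(1/t)$ under a weak margin condition.
- With $M$ bits, where $\log^4T\lesssim M\lesssim T$, the smallest worst-case distance from $\tilde r_T$ that a single-pass algorithm can achieve is $T^{-1}M^{-3/(2s)}$, within a factor $O(\log^7T)$ (Props. 3 and 4).

To our knowledge, no earlier method attains the order $1/t$ for this nonsmooth equation, in this generality, with subpolynomial memory.

Several ingredients are borrowed. Freezing past stopping decisions is the idea of the first variant in [YB07]. Our correction for the resulting bias is a block form of the ROOT-SGD recursion of Li, Mou, Wainwright, and Jordan [LMWJ20]. Dyadic summaries are standard for data streams [DGIM02] and have been used for variance reduction [AFKT21]. The main new point is that fine corrections are continually replaced by coarser ones, so that only $O(\log t)$ correction errors are present at any time.

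Section 2 states the model. Section 3 gives the algorithm and its analysis. Section 4 adapts it to a memory budget and compares it with other methods. Section 5 proves the lower bound.

## 2 Q-Learning for Optimal Stopping on a General State Space

Let $x_0,x_1,\ldots$ be a Markov chain on a measurable space, with kernel $P$, invariant distribution $\pi$, and arbitrary initial distribution. We write $y=(x,\bar x)$ for a transition, $y_k=(x_k,x_{k+1})$, and $E_0$ for expectation over a stationary transition. The stopping cost is $c(x)$, the continuation cost is $g(y)$, the discount factor is $\alpha\in(0,1)$, and the feature vector is $\phi(x)\in\Re^s$. A prime denotes transposition, and $|\cdot|$ is the Euclidean or operator norm. We assume the following throughout.

**Assumption 1.** *The functions $\phi,c,g$ are measurable and bounded by $1$ in norm, and $B=E_0\{\phi(x)\phi(x)'\}\succeq\beta I$ for some $\beta>0$. There is $\tau<\infty$ such that*

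$$\Big|\sum_{k=0}^{L-1}\big(P^kf(x)-\pi f\big)\Big|\le\tau$$

*for all $x$, all $L$, and all measurable $f$ with $|f|\le1$.*

The last condition holds for every uniformly ergodic chain. By the Poisson equation, it also holds for every finite irreducible chain, periodic or not. So, after rescaling features and costs, Assumption 1 covers all problems of [YB07].

Define

$$h(y,r)=\phi(x)\min\{c(\bar x),\phi(\bar x)'r\},\qquad H(y,r)=\phi(x)g(y)+\alpha h(y,r)-\phi(x)\phi(x)'r .$$

The function $H$ is $2$-Lipschitz in $r$. The mapping $r\mapsto r+B^{-1}E_0\{H(y,r)\}$ is a contraction of modulus $\alpha$ in the norm $\|r\|=(r'Br)^{1/2}$ [TV99]. (The first step of Lemma 4 below, with expectations in place of sums, proves this.) Its fixed point is $r^*$, and $\|r^*\|\le 2/(1-\alpha)$.

The corresponding sample quantities are

$$B_t=\sum_{k<t}\phi(x_k)\phi(x_k)',\qquad b_t=\sum_{k<t}\phi(x_k)g(y_k),\qquad G_t(r)=\sum_{k<t}h(y_k,r),$$

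and $\Psi_t(r)=B_t^{-1}(b_t+\alpha G_t(r))$. The vector $\tilde r_t$ is the fixed point of $\Psi_t$, that is, the solution of

$$\sum_{k<t}H(y_k,r)=0. \tag{1}$$

We will see that it exists and is unique for all large $t$, w.p.1. The algorithm of [YB07] is

$$r_t=(1-\gamma)r_{t-1}+\gamma\Psi_t(r_{t-1}). \tag{2}$$

Only $G_t$ is expensive to evaluate.

Fix $\gamma\in(0,\frac2{1+\alpha})$. The letter $C$ denotes positive constants that depend only on $s,\alpha,\beta,\tau,\gamma$. The letter $K$ denotes finite constants that may also depend on the problem, on $r_0$, and on the trajectory. Both may change from line to line.

We need a Bernstein-type inequality. We include a short proof, based on Khasminskii's moment argument.

**Lemma 1.** *Let $f$ be a bounded measurable function of $y$ with at most $s^2$ components. Put $a=\sup|f|$ and $\bar a=E_0|f|$. For any initial state, $L\ge1$, and $\nu\ge1$, with probability at least $1-Ce^{-\nu}$,*

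$$\Big|\sum_{k<L}\big(f(y_k)-E_0f\big)\Big|\le C\min\Big\{\sqrt{a\bar aL\nu}+a\nu,\ a\sqrt{L\nu}\Big\}. \tag{3}$$

*Proof.* We may assume that $f$ is scalar and $a=1$. Cut $[0,L)$ into at most $L\bar a+1$ segments of length at most $\lceil1/\bar a\rceil$, using one segment if $\bar a=0$. Let $Z$ be the sum of $|f(y_k)|$ over a segment.

By Assumption 1, the part of this sum from any time $j$ onward has conditional mean at most $2+\tau$, given $x_0,\ldots,x_j$. Bound $Z^p$ by $p!\sum_{k_1\le\cdots\le k_p}\prod_i|f(y_{k_i})|$ and condition successively, starting from the last index. This gives $E\{Z^p\}\le p!(3+\tau)^p$, conditionally on the history at the start of the segment.

Consider the Doob martingale of the sum in (3), sampled at the ends of the segments. By Assumption 1, its initial value is at most $\tau$ in magnitude, and each increment $D$ satisfies $|D|\le Z+2+2\tau$. Hence $E\{e^{\theta D}\}\le e^{C\theta^2}$ conditionally, for $|\theta|\le1/C$. Chernoff's inequality gives the first bound in (3). The second follows from the first and the trivial bound $2L$. □

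## 3 A Multilevel Least Squares Q-Learning Algorithm

### 3.1 Algorithm

**Frozen decisions.** We say that a vector $q$ stops at $x$ if $c(x)\le\phi(x)'q$. Let $A(r,q)$ be the set of states at which exactly one of $r,q$ stops. Define

$$h(y,r;q)=\begin{cases}\phi(x)c(\bar x)&\text{if $q$ stops at $\bar x$},\\ \phi(x)\phi(\bar x)'r&\text{otherwise,}\end{cases}\qquad d(y,r;q)=h(y,r;q)-h(y,r).$$

For fixed $q$, a sum of terms $h(y_k,r;q)$ is affine in $r$ and can be stored in $s(s+1)$ numbers. Also,

$$|d(y,r;q)|\le\min\{|r-q|,\,1+|r|\},\qquad d(y,r;q)=0\ \text{ if }\bar x\notin A(r,q). \tag{4}$$

For a time interval $I$, we write $h_I(r;q)$ and $d_I(r;q)$ for the averages of these functions over $y_k$, $k\in I$.

**Blocks.** The algorithm has two integer parameters, $T\ge2$ and $m\ge1$. The lemmas below hold for all values. We take $T=2$ and $m=1$ in the overhead counts and in Props. 1 and 2; other values are used in Section 4. Put

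$$\lambda_t=\lfloor\log_2\max\{t,T\}\rfloor,\qquad \eta_t=2^{-4\lambda_t}.$$

Let $m_t$ be the smallest power of $2$ that is at least $\max\{m,\lambda_t^3\}$. It is nondecreasing, and constant on each interval $[2^j,2^{j+1})$. Let $u_0$ be the smallest power of $2$ such that $m_u\le u$ for all $u\ge u_0$.

An interval $[u,u+L)$ is *admissible* if $u\ge u_0$, $L$ is a power of $2$ that divides $u$, and $L\ge m_u$. It is *mature* at time $t$ if $u+2L\le t$. The *blocks* at time $t$ are the maximal mature admissible intervals.

The admissible intervals of minimal length partition $[u_0,\infty)$ and mature in their natural order. Every mature admissible interval is a union of mature minimal ones. Hence the blocks are consecutive intervals $I_i=[u_i,u_{i+1})$, $i=1,\ldots,J$, with $u_1=u_0$. We call the remainder $I_{J+1}=[u_{J+1},t)$ the *window*, and put $u_{J+2}=t$. For a block $I$, let $I^+$ be the block or window that follows it.

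**Lemma 2.** *Let $I=[u,u+L)$ be a block at time $t$.*

*(i) Either $L=u$ or $t<u+4L$. Thus at most three blocks have the same length.*

*(ii) $|I^+|\ge L/2$ and $I^+\subset[u,6u)$. If $I^+$ is a block, then $|I^+|\in\{L/2,L,2L\}$. If it is the window, then $|I^+|<2m_t$.*

*Proof.* (i) If $L<u$, the dyadic parent of $I$ is admissible. It is therefore not mature, so $t<u+4L$.

(ii) Suppose $I^+$ is a block of length $L^+$. Then $L^+\le u+L$ and $u+L+2L^+\le t$, so (i) gives $L^+\le2L$. Applying (i) to $I^+$, either $L^+=u+L$ or $4L^+>t-u-L\ge L$.

Suppose $I^+$ is the window, and put $w=u+L\le2u$. Its length is at least $L$. The interval $[w,w+m_w)$ is not mature, so $t<w+2m_w\le6u$. □

**Rounding maps.** At time $u$, after computing $r_u$, we choose a map $q_u:\Re^s\to\Re^s$ determined by $x_0,\ldots,x_u$. We require that it take at most $2^{C\lambda_u}$ values and that

$$|r-q_u(r)|\le C(|r-r_u|+\eta_u)\qquad\text{for all }r. \tag{5}$$

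The *plain version* uses $q_u(r)=r_u$.

The *grid version* uses $N=\lambda_u^3$ and the set

$$\Gamma=\{0\}\cup\{\pm2^{-j}(1+i/N)\mid 1\le j\le4\lambda_u,\ 0\le i\le N\}.$$

If $|r-r_u|\le1$, we obtain $q_u(r)-r_u$ by rounding each coordinate of $r-r_u$ down to $\Gamma$. Otherwise $q_u(r)=r_u$. This map takes $O((N\lambda_u)^s)$ values. The grid cell containing $r$ has sides at most $\max\{|r-r_u|/N,\eta_u\}$, so

$$|r-q_u(r)|\le C(|r-r_u|/N+\eta_u)\qquad\text{if }|r-r_u|\le1. \tag{6}$$

**The iteration.** Given $r$, put $p_i=q_{u_i}(r)$ for $1\le i\le J$, and $p_0=p_{J+1}=r$. Define

$$\widehat G_t(r)=G_{u_0}(r)+\sum_{i=1}^{J+1}\Big((u_{i+1}-u_0)\,h_{I_i}(r;p_i)-(u_i-u_0)\,h_{I_i}(r;p_{i-1})\Big). \tag{7}$$

Until the first block appears, let $\widehat G_t=G_t$. Starting from any $r_0$, the algorithm is

$$r_t=(1-\gamma)r_{t-1}+\gamma B_t^{-1}\big(b_t+\alpha\widehat G_t(r_{t-1})\big), \tag{8}$$

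except that $r_t=r_{t-1}$ if $t\le u_0/2$ or $B_t$ is singular. For use in Section 4, the analysis allows an extra error of norm at most $C/t$ in (8).

If every $p_i$ in (7) is replaced by $r$, the result is $G_t(r)$. Subtracting, and collecting the terms with the same $p_i$, we obtain the basic identity

$$\widehat G_t(r)-G_t(r)=\sum_{\text{blocks }I}e_I(r),\qquad e_I(r)=(u+L-u_0)\Big(d_I\big(r;q_u(r)\big)-d_{I^+}\big(r;q_u(r)\big)\Big), \tag{9}$$

where $I=[u,u+L)$. Each term compares averages of the same function over two adjacent intervals, so its steady-state mean cancels. No differentiability is needed.

**Overhead.** We store the first $u_0$ transitions and those in the window. For each admissible $[u,u+L)$ we open a record at time $u$. For every value $q$ of $q_u$, the record accumulates the affine function $\sum_{k\ge u}h(y_k,\cdot\,;q)$, and saves it at times $u+L$, $u+3L/2$, $u+2L$, and $u+3L$. Unless $L=u$, the record is erased at time $u+4L$.

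By Lemma 2, these data suffice to evaluate (7). At most five records of each length exist at any time, and $B_t^{-1}$ is maintained by rank-one updates. The number of stored scalars and the number of operations per iteration are therefore

- $O(s^2\log t+s\log^3t)$ for the plain version;
- $O(\log^{4s+1}t)$ for the grid version, with $s$ fixed.

### 3.2 Convergence Proof

We first collect the probabilistic estimates. The rest of the argument is pathwise.

**Lemma 3.** *For each $u\ge1$ there is an event $\Omega_u$, of probability at least $1-\max\{u,T\}^{-3}$, on which*

$$|B_u-uB|\le C\sqrt{u\lambda_u},\qquad \Big|\sum_{j\le k<u}H(y_k,r^*)\Big|\le C\sqrt{(u-j)\lambda_u}\quad(0\le j<u). \tag{10}$$

*If $u\ge u_0$, then on $\Omega_u$ we also have*

$$\big|d_I(r;q)-E_0\{d(y,r;q)\}\big|\le C|r-q|\left(\sqrt{\frac{\pi(A(r,q))\lambda_u}{|I|}}+\frac{\lambda_u}{|I|}\right)+C\eta_u(1+|r|) \tag{11}$$

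*for all $r\in\Re^s$, all values $q$ of $q_u$, and all intervals $I\subset[u,6u)$ with $|I|\ge\lambda_u/2$.*

*Proof.* For (10), use Lemma 1 with $\nu=C\lambda_u$ and a union bound.

For (11), condition on $x_0,\ldots,x_u$, which fixes the values of $q_u$. Given such a value $q$, let $\sigma(\bar x)$ be $-1$ if $q$ stops at $\bar x$, and $1$ otherwise. For $z=(r,z_0)\in\Re^{s+1}$ put

$$f_z(y)=\phi(x)\Big(\sigma(\bar x)\big(\phi(\bar x)'r-c(\bar x)z_0\big)\Big)_+ .$$

Then $d(y,r;q)=f_{(r,1)}(y)$. The quantities $f_z(y)$, $a=\sup|f_z|$, and $\bar a=E_0|f_z|$ are positively homogeneous and $2$-Lipschitz in $z$.

Apply Lemma 1 with $\nu=C\lambda_u$ to every $q$, every $I$, and every $z$ in an $\eta_u^2$-net of the unit sphere. There are at most $2^{C\lambda_u}$ such triples. Passing from the net to the sphere changes $f_z$, $a$, and $\sqrt{a\bar a}$ by at most $C\eta_u$. Now use homogeneity to take $z=(r,1)$, and bound $a$ and $\bar a$ by (4). □

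Call a time $t_0$ *regular* if it is a power of $2$, $t_0\ge u_0$, $\lambda_{t_0}\ge C_0$, and $\Omega_u$ occurs for all $u\ge t_0/2$. Here $C_0$ is a large constant, and increasing it does not affect the other constants. By the Borel–Cantelli lemma, a regular time exists w.p.1. We will often use that, for $t\ge u$,

$$\lambda_t\le\lambda_u+1+\log_2(t/u),\qquad \lambda_t^p/t\le C\lambda_u^p/u\quad(p=1,2). \tag{12}$$

The contraction argument in the next lemma follows [YB07, Lemmas 2 and 3]. Of the estimates in Lemma 3, it uses only (10).

**Lemma 4.** *Let $t_0$ be regular and $t\ge t_0/2$. Then $|B_t^{-1}|\le C/t$, and $r\mapsto(1-\gamma)r+\gamma\Psi_t(r)$ is a $\|\cdot\|$-contraction with a modulus $\kappa<1$ that depends only on $\alpha,\gamma$. Furthermore:*

*(i) $|r-\tilde r_t|\le\frac Ct\big|\sum_{k<t}H(y_k,r)\big|$ for all $r$.*

*(ii) $|\tilde r_t-r^*|\le C\sqrt{\lambda_t/t}$ and $|\tilde r_{t+1}-\tilde r_t|\le C/t$.*

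*(iii) If $[u,u+L)$ is a block at time $t$ with $u\ge t_0$, then $|\tilde r_t-\tilde r_u|\le C\sqrt{L\lambda_u}/u$.*

*Proof.* For any vectors $p,r,v$, the Cauchy–Schwarz inequality gives

$$|p'(G_t(r+v)-G_t(r))|\le\sum_{k<t}|p'\phi(x_k)|\,|\phi(x_{k+1})'v|\le(p'B_tp)^{1/2}(v'B_{t+1}v)^{1/2}.$$

Thus $\Psi_t$ is $\alpha$-Lipschitz from the norm defined by $B_{t+1}$ to the norm defined by $B_t$. Since $t_0\ge\lambda_{t_0}^3$, Eqs. (10) and (12) give

$$(1-\epsilon)tB\preceq B_t\preceq B_{t+1}\preceq(1+\epsilon)tB,\qquad \epsilon=C/C_0 .$$

Fix $\hat\alpha\in(\alpha,1)$ with $\kappa=|1-\gamma|+\gamma\hat\alpha<1$. For large $C_0$, the mapping $\Psi_t$ is a $\|\cdot\|$-contraction of modulus $\hat\alpha$. This proves the first assertions.

Part (i) follows from $(1-\hat\alpha)\|r-\tilde r_t\|\le\|\Psi_t(r)-r\|$.

For (ii), take $r=r^*$ in (i) and use (10). In particular $|\tilde r_t|\le C$. Then apply (i) at time $t+1$ with $r=\tilde r_t$; the sum reduces to the single term $H(y_t,\tilde r_t)$.

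For (iii), the case $L=u$ follows from (ii) and (12). Otherwise $t<u+4L\le5u$. By (i), (ii), and (10),

$$|\tilde r_u-\tilde r_t|\le\frac Ct\Big|\sum_{u\le k<t}H(y_k,\tilde r_u)\Big|\le\frac Cu\Big(\sqrt{L\lambda_t}+L\sqrt{\lambda_u/u}\Big)\le\frac{C\sqrt{L\lambda_u}}u .\qquad\square$$

The errors $e_I$ depend on past iterates, which in turn depend on earlier errors. We now show that this feedback is weak. For a block $I=[u,u+L)$ with $u\ge t_0$, and for $q=q_u(r)$, Eq. (11) and Lemma 2(ii) give

$$|e_I(r)|\le Cu|r-q|\left(\sqrt{\frac{\pi(A(r,q))\lambda_u}L}+\frac{\lambda_u}L\right)+Cu\eta_u(1+|r|). \tag{13}$$

Put $\zeta_t=t\|r_t-\tilde r_t\|$ and $Z_t=\max_{t_0\le u\le t}\zeta_u$.

**Lemma 5.** *Let $t_0$ be regular.*

*(i) For all $t>t_0$ and all $r$,*

$$\sum_{I:\,u\ge t_0}|e_I(r)|\le\frac C{\lambda_{t_0}}\big(t\|r-\tilde r_t\|+Z_{t-1}\big)+C\lambda_t^2 . \tag{14}$$

*(ii) $\zeta_t\le K\lambda_t^2$ for all $t\ge t_0$. If $t_0=u_0$ and $r_0=0$, then $K$ can be replaced by $C$.*

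*Proof.* (i) By Lemma 4,

$$|r-r_u|\le|r-\tilde r_t|+C\big(\sqrt{L\lambda_u}+\zeta_u\big)/u, \tag{15}$$

and $1+|r|\le C+|r-\tilde r_t|$. Since $\lambda_u^3\le L\le u$, both $\sqrt{\lambda_u/L}$ and $\eta_u$ are at most $L^{-1/3}$. Also $u\eta_u\le1$. So (5) and (13) yield

$$|e_I(r)|\le CL^{-1/3}\big(t\|r-\tilde r_t\|+\zeta_u\big)+C\lambda_u .$$

The lengths $L$ are powers of $2$ between $\lambda_{t_0}^3$ and $t$, and each occurs at most three times. Summing gives (14).

(ii) By (8) and Lemma 4, for $t>t_0$,

$$\zeta_t\le\kappa(1+1/t_0)\zeta_{t-1}+C+C\big|\widehat G_t(r_{t-1})-G_t(r_{t-1})\big|. \tag{16}$$

By (4), the blocks with $u<t_0$ contribute at most $D(1+|r|)$ to (9), where $D=4t_0^2$. If $t_0=u_0$, there are no such blocks and we take $D=0$. Together with (14), this gives

$$\zeta_t\le\big(\kappa+C/\lambda_{t_0}+CD/t\big)Z_{t-1}+C(\lambda_t^2+D).$$

Choose $C_0$ so that $\kappa+C/C_0\le(1+\kappa)/2$. The coefficient of $Z_{t-1}$ is then at most $(3+\kappa)/4$ for all $t$ beyond some $t_1\ge t_0$. By induction,

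$$Z_t\le\max\{Z_{t_1},\,C(\lambda_t^2+D)\}.$$

Now let $t_0=u_0$ and $r_0=0$. We can take $t_1=u_0$. For $u_0/2<t\le u_0$ there are no blocks, so

$$\|r_t-\tilde r_t\|\le\kappa\|r_{t-1}-\tilde r_{t-1}\|+C/u_0 .$$

Hence $Z_{u_0}\le Cu_0\kappa^{u_0/2}+C\le C$. □

Lemmas 4(ii) and 5(ii) give our first result.

**Proposition 1.** *For either version, any $r_0$, and any constant stepsize $\gamma\in(0,\frac2{1+\alpha})$, we have $r_t\to r^*$ w.p.1. Moreover, w.p.1,*

$$|r_t-\tilde r_t|=O(\log^2t/t),\qquad |r_t-r^*|=O\big(\sqrt{\log t/t}\,\big).$$

### 3.3 Comparison to the LSTD Analogue

We next remove the logarithmic factor. Let $[u,u+L)$ be a block at time $t$ with $u\ge t_0$. Since $\lambda_u^2\le\sqrt{L\lambda_u}$, Eqs. (12) and (15) and Lemma 5(ii) show that

$$|r-\tilde r_t|\le K\lambda_t^2/t\quad\Longrightarrow\quad|r-r_u|\le K\sqrt{L\lambda_u}/u . \tag{17}$$

If $t_0=u_0$ and $r_0=0$, this holds with constants $C$ in place of $K$.

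**Proposition 2.** *Let $\gamma\in(0,\frac2{1+\alpha})$.*

*(a) For the grid version, $t|r_t-\tilde r_t|$ is bounded w.p.1.*

*(b) The same holds for the plain version if*

$$\pi\{x:|\phi(x)'r^*-c(x)|\le\epsilon\}=O\big(\log^{-5}(1/\epsilon)\big)\qquad\text{as }\epsilon\downarrow0. \tag{18}$$

*Proof.* By (16), it suffices to bound $\sum_I|e_I(r)|$ uniformly in $t$ at $r=r_{t-1}$. This point satisfies the premise of (17). The iterates are bounded, so the blocks that begin before any fixed time contribute a bounded amount. We may thus assume that $u$ is large.

In case (a), Eq. (17) gives $|r-r_u|\le1$. By (6) and (13),

$$|e_I(r)|\le Ku\cdot\frac{\sqrt{L\lambda_u}}{u\lambda_u^3}\sqrt{\frac{\lambda_u}L}+Ku\eta_u\le K\lambda_u^{-2}.$$

In case (b), both $r$ and $r_u$ are within $u^{-1/3}$ of $r^*$, by Prop. 1. Every $x\in A(r,r_u)$ therefore satisfies $|\phi(x)'r^*-c(x)|\le u^{-1/3}$. Hence $\pi(A(r,r_u))\le K\lambda_u^{-5}$, and (13) and (17) give

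$$|e_I(r)|\le K\big(\lambda_u^{-3/2}+(\lambda_u^3/L)^{1/2}\big).$$

This last bound thus holds in both cases. We sum it over the two kinds of blocks in Lemma 2(i). The blocks with $L=u=2^j$ contribute at most

$$K\sum_j\big(j^{-3/2}+j^{3/2}2^{-j/2}\big)<\infty.$$

The other blocks have $u>t/5$, so $\lambda_t-3\le\lambda_u\le\lambda_t$. There are $O(\lambda_t)$ of them, so their first terms add up to $O(\lambda_t^{-1/2})$. Their second terms are bounded by three geometric series, each starting at a length of at least $(\lambda_t-3)^3$, and so add up to $O(1)$. □

**Remark 1.** Condition (18) holds if $\phi(x)'r^*-c(x)$ has a bounded density under $\pi$. It also holds for finite chains with $\phi(x)'r^*\ne c(x)$ at all states. Part (a) needs no such condition.

**Remark 2.** Iteration (2) satisfies (16) without the last term. So Props. 1 and 2 of [YB07] remain true under Assumption 1, and the grid version stays within $O(1/t)$ of iteration (2) itself. For either version, $\sqrt t(r_t-r^*)$ has the same limit distributions as it has under (2).

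## 4 A Variant with a Prescribed Amount of Memory

### 4.1 The Variant and Its Accuracy

An *$M$-bit algorithm with horizon $T$* reads

$$\big(\phi(x_k),\,g(y_k),\,\phi(x_{k+1}),\,c(x_{k+1})\big),\qquad k=0,\ldots,T-1,$$

in order, retains $M$ bits between steps, and then outputs a vector. It has free access to the time index and to an independent random seed. Its running time is unrestricted.

Fix $s,\alpha,\beta,\tau$. We say that the algorithm has accuracy $\epsilon$ if, for every problem satisfying Assumption 1 and every initial distribution, its output is within $\epsilon$ of a solution of (1) at $t=T$ with probability at least $1/2$. Let $\mathcal E(T,M)$ be the infimum of the attainable accuracies. From now on $\gamma=1$.

**Proposition 3.** *If $T\ge C$ and $C\log^4T\le M\le T$, then*

$$\mathcal E(T,M)\le C(\log T)^7\,T^{-1}M^{-3/(2s)}.$$

*The bound is attained by a deterministic algorithm, with probability $1-O(T^{-2})$.*

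*Proof.* Write $\lambda=\lambda_T$ and $\eta=\eta_T\le16T^{-4}$. Run (8) with $r_0=0$ and $m=N$, where the integer $N\in[1,T/\lambda^3]$ is chosen below. Then $u_0=m_T\le2\max\{N,\lambda^3\}$.

*Finite precision.* Round $c$, $g$, and the coordinates of $\phi$ toward zero to multiples of $\eta$. The rounded problem satisfies Assumption 1 with $\beta/2$, and $H$ changes by at most $C\eta(1+|r|)$. By Lemma 4(i)–(ii), the solutions of (1) for the two problems differ by at most $C\eta$, with probability $1-O(T^{-2})$. We therefore work with the rounded problem. We also round every iterate to the lattice $\Lambda=\eta\mathbb Z^s$.

*Rounding maps.* We refine the grid by a sample of the stopping boundaries, as in the $\epsilon$-net method of Haussler and Welzl [HW87]. Call two lattice points in the ball $|r-r_u|\le1$ equivalent if they lie in the same cell of the grid with parameter $N$ and make the same stopping decisions at $x_{u-N+1},\ldots,x_u$. For such a point $r$, let $q_u(r)$ be the lexicographically first point equivalent to it. For all other $r$, and for $u>T$, let $q_u(r)=r_u$.

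The classes are determined by $O(N\lambda)$ half-spaces, so there are $O((N\lambda)^s)$ of them. Condition (5) holds, and (6) holds on $\Lambda$.

Apply Lemma 1 to the indicator of $\{\bar x\in A(r,q)\}$, and take a union bound over $u\le T$ and over lattice points $r,q$ of norm at most $T$. With probability $1-O(T^{-2})$, every such set with $\pi(A(r,q))\ge C\lambda/N$ contains one of $x_{u-N+1},\ldots,x_u$. By Lemma 3, $u_0$ is regular with probability $1-O(T^{-2})$. Assume that both events occur.

*Accuracy.* Let $r\in\Lambda$ satisfy $|r-\tilde r_T|\le C\lambda^2/T$. For each block at time $T$, Eq. (17) gives

$$|r-r_u|\le C\sqrt{L\lambda}/u\le C/\lambda\le1.$$

So $r$ and $q_u(r)$ are equivalent, and $\pi(A(r,q_u(r)))\le C\lambda/N$. Since $L\ge N$, Eqs. (6) and (13) give

$$|e_I(r)|\le Cu\cdot\frac{\sqrt{L\lambda}}{uN}\cdot\frac\lambda{\sqrt{NL}}+CT\eta\le C\lambda^{3/2}N^{-3/2}.$$

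Summing over the blocks,

$$|\widehat G_T(r)-G_T(r)|\le C\lambda^{5/2}N^{-3/2}. \tag{19}$$

After time $T$, repeat the update $\lambda^2$ more times with $t=T$ held fixed, and output the result. Let $\zeta^{(j)}$ be $T$ times the $\|\cdot\|$-distance from $\tilde r_T$ after $j$ repetitions. Lemma 5 gives

$$\zeta^{(0)}\le C\lambda^2,\qquad \zeta^{(j+1)}\le(\kappa+C/\lambda)\zeta^{(j)}+C\lambda^2 .$$

So $\zeta^{(j)}\le C\lambda^2$ for all $j$, and (19) applies at every repetition. Hence $\zeta^{(j+1)}\le\kappa\zeta^{(j)}+C\lambda^{5/2}N^{-3/2}$. The output is therefore within $C\lambda^{5/2}N^{-3/2}/T$ of $\tilde r_T$.

*Memory.* Halt with output $0$ if an iterate exceeds $T$ in norm; this does not happen on the events above. Every stored number then takes $O(\lambda)$ bits. There are $O(N+\lambda^3)$ stored transitions and $O(\lambda)$ records. Each record holds $r_u$, the data of $N$ states, and $O((N\lambda)^s)$ representatives with their sums. The total is $O(N^s\lambda^{s+2}+\lambda^4)$ bits.

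If $M\ge C\lambda^{s+2}$, take $N=\lfloor(M/(C\lambda^{s+2}))^{1/s}\rfloor$. The error is at most $C\lambda^{4+3/s}T^{-1}M^{-3/(2s)}$, as required.

If $M<C\lambda^{s+2}$, use the plain version with $m=1$. It needs $O(\lambda^4)$ bits and has error at most $C\lambda^2/T$, by Lemma 5(ii). This suffices, since now $M^{-3/(2s)}\ge\lambda^{-9/2}/C$. □

### 4.2 Comparison with Other Algorithms

Single-pass methods that match the leading statistical error of a batch solution are known for smooth convex optimization [FGKS15, LMWJ20]. Mou et al. [MKW+22] extend ROOT-SGD to contractive fixed point equations with independent samples. The higher-order term in their seminorm bound (Corollary 1) has order $t^{-3/4}$, up to logarithms. Their recursion retains the noise of every past correction, whereas (9) has only $O(\log t)$ terms.

Alternatively, one can compress $G_t$ as an arbitrary sum of hinge functions. Li, Lin, and Woodruff [LLW22] show that, up to logarithms, memory $\epsilon^{-2s/(s+3)}$ is necessary and sufficient to evaluate an average of such functions on the unit ball with error $\epsilon$. Even on a ball of radius $t^{-1/2}$, error $1/t$ would then cost about $t^{s/(s+3)}$. We avoid this cost because later transitions reveal the bias made in compressing earlier ones. Randomness of the stream is also exploited by McGregor and Valiant [MV12], who approximate a sample median to below its statistical error in small memory.

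## 5 A Lower Bound for All Single-Pass Algorithms

In this section we show that Prop. 3 is sharp up to its logarithmic factor.

**Proposition 4.** *Let $\alpha\in(0,1)$, $\beta\le2/(3s)$, and $\tau\ge3$. If $1\le M\le T/C$, then*

$$\mathcal E(T,M)\ge C^{-1}T^{-1}M^{-3/(2s)}.$$

The idea is that an accurate algorithm, restarted from its memory at mid-course on many independent continuations, evaluates the first half of the sum (1) at many separated points. These values cannot all be encoded in $M$ bits.

### 5.1 Two Preliminary Estimates

Ball [Bal89] proved that a section of the unit cube centered at the origin by a subspace of codimension $k$ has volume at most $2^{k/2}$. By the Brunn–Minkowski inequality, the same holds for parallel sections. Hence, if $\xi$ is uniform on $[-a,a]^n$ and $Q$ is a $k\times n$ matrix with $QQ'\succeq\sigma^2I$, then $Q\xi$ has density at most $(\sqrt2\,a\sigma)^{-k}$. A ball of radius $\epsilon\sqrt k$ in $\Re^k$ has volume at most $(\epsilon\sqrt{2\pi e})^k$, so

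$$\Pr\{|Q\xi-p|\le\epsilon\sqrt k\}\le\big(3\epsilon/(a\sigma)\big)^k\qquad\text{for all }p\in\Re^k. \tag{20}$$

The next lemma uses Fourier arguments of the kind found in [BLM89, NW91]. Its constants may depend on $R$.

**Lemma 6.** *Let $R\ge1\ge\rho>0$. Let $z_1,\ldots,z_J\in\Re^s$ have norm at most $R$ and mutual distances at least $\rho$. Put*

$$V=\Big\{a\in\Re^J\ \Big|\ \sum_ja_j=0,\ \sum_ja_jz_j=0\Big\},\qquad U_a(w,\theta)=\sum_ja_j(w'z_j-\theta)_+ .$$

*Let $(w,\theta)$ be uniform on the product of the unit sphere and $[-R,R]$. Then, for $a\in V$,*

$$\rho^3|a|^2\le C\,E\{U_a^2\},\qquad \sup_{w,\theta}U_a(w,\theta)^2\le C\rho^{-s}E\{U_a^2\}.$$

*Proof.* Let $\hat a(\omega)=\sum_ja_je^{-i\omega'z_j}$. For $a\in V$, the function $U_a(w,\cdot)$ vanishes outside $[-R,R]$. Its second derivative is the measure with masses $a_j$ at the points $w'z_j$. By Plancherel's formula and polar coordinates, $E\{U_a^2\}$ is a constant multiple of $\int|\hat a(\omega)|^2|\omega|^{-s-3}d\omega$.

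For smooth $f$ of compact support, Fourier inversion and two applications of the Cauchy–Schwarz inequality give

$$\Big|\sum_ja_jf(z_j)\Big|^2\le CE\{U_a^2\}\int|\hat f(\omega)|^2|\omega|^{s+3}d\omega\le CE\{U_a^2\}\,\|\nabla^2f\|_{L^2}\|\nabla^{s+1}f\|_{L^2}. \tag{21}$$

For the first claim, take $f(z)=\sum_ja_j\chi((z-z_j)/\rho)$, where $\chi$ is smooth, $\chi(0)=1$, and $\chi$ is supported in $|z|<1/2$. The summands have disjoint supports, so $\|\nabla^pf\|_{L^2}^2\le C\rho^{s-2p}|a|^2$. Then (21) gives $|a|^4\le CE\{U_a^2\}\rho^{-3}|a|^2$.

For the second claim, fix $(w,\theta)$ and take

$$f(z)=\chi_R(z)\,\rho\,\psi\big((w'z-\theta)/\rho\big).$$

Here $\chi_R$ is a fixed smooth cutoff equal to $1$ on $|z|\le R$, and $\psi$ is a fixed smooth function with $\psi(v)=v_+$ for $|v|\ge1$. For $2\le p\le s+1$, we have $|\nabla^pf|\le C\rho^{1-p}$ in the slab $|w'z-\theta|\le\rho$, and $|\nabla^pf|\le C$ elsewhere. Thus $\|\nabla^pf\|_{L^2}^2\le C\rho^{3-2p}$, and the right side of (21) is at most $C\rho^{-s}E\{U_a^2\}$.

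The slab contains at most $C\rho^{1-s}$ of the points $z_j$. At these points $f$ differs from $(w'z-\theta)_+$ by at most $C\rho$, and at the others the two agree. Therefore

$$\Big|U_a(w,\theta)-\sum_ja_jf(z_j)\Big|^2\le C\rho^{3-s}|a|^2\le C\rho^{-s}E\{U_a^2\}.\qquad\square$$

### 5.2 Proof of Proposition 4

**The problem.** The states are independent and alternate between two types.

- At even times the state is $(v,\xi)$, uniform on $[-s^{-1/2},s^{-1/2}]^s\times[-1,1]$. Here $\phi=v$, $c=-1$, and continuing costs $\xi$.
- At odd times the state is $(w,\theta)$, distributed as in Lemma 6. Here $\phi=w$, $c=\theta/\sqrt T$, and continuing costs $0$.

For $T\ge R^2$, Assumption 1 holds with $B=\frac2{3s}I$ and $\tau=3$. Also $r^*=0$. By Lemmas 1, 3, and 4(i), for large $T$, with probability at least $7/8$ the solution of (1) is unique and $\sqrt T|\tilde r_T|\le C$. This constant does not depend on $R$, so we fix $R=C+1$.

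Let $n=\lfloor T/4\rfloor$. Call $x_0,\ldots,x_{2n-1}$ the *past*, and $x_{2n+1},\ldots,x_T$ the *continuation*. Suppose that an $M$-bit algorithm has accuracy $\delta/T$ with $\delta\le1$, and write its output as $\hat z/\sqrt T$. Call a run *good* if

$$|\hat z|\le R,\qquad\Big|\sum_{k<T}H\big(y_k,\hat z/\sqrt T\big)\Big|\le2\delta,\qquad\sum_{2n<k<T,\ k\text{ even}}v_kv_k'\succeq\frac TC\,I .$$

The third condition holds with probability at least $7/8$ for large $T$, by the law of large numbers. So a run is good with probability at least $1/4$.

**Step 1: the outputs are spread out.** Condition on the past, on $x_{2n}$, and on the seed. Fix $z\in\Re^s$ and $\rho\in[\delta,1]$. If the run is good and $|\hat z-z|<\rho$, then

$$\Big|\sum_{k<T}H\big(y_k,z/\sqrt T\big)\Big|\le4\rho\sqrt T .$$

This sum equals $\sum v_k\xi_k$, taken over even $k\in(2n,T)$, plus terms that do not involve these $\xi_k$. Conditioning on all other variables and using (20), we get

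$$\Pr\{\text{the run is good and }|\hat z-z|<\rho\}\le C_1\rho^s$$

for a constant $C_1\ge1$. Set

$$J=M+2s+2,\qquad\rho=(16C_1J)^{-1/s}.$$

We will show that $\delta\ge\rho^{3/2}/C$, which proves the proposition. We may assume $\delta\le\rho$.

Complete the run with $J$ independent continuations. With probability at least $1/8$, the conditional probability of a good run is at least $1/8$. In that case, given the earlier continuations, each new run is good and has its $\hat z$ at distance at least $\rho$ from all earlier ones with probability at least $1/8-JC_1\rho^s=1/16$. Let $\mathcal G$ be the event that all $J$ runs are good and their outputs are $\rho$-separated. Then

$$\Pr\{\mathcal G\}\ge\tfrac18\,16^{-J}. \tag{22}$$

**Step 2: the past rarely fits prescribed values.** Fix $\rho$-separated points $z_1,\ldots,z_J$ of norm at most $R$, and numbers $p_1,\ldots,p_J$. Let $W_j$ be the first coordinate of $\sum_{k<2n}H(y_k,z_j/\sqrt T)$. We claim that if $n\ge CJ$, then

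$$\Pr\{|W_j-p_j|\le2\delta\text{ for all }j\}\le(C\delta\rho^{-3/2})^{J/4}+e^{-n/C}. \tag{23}$$

On $|r|\le1$, a transition into an even state has $\min\{c,\phi'r\}=-1$. So $W$ depends only on the past. Its only non-affine terms in $z$ come from $\min\{\theta,w'z\}=w'z-(w'z-\theta)_+$. Number the even-odd pairs of the past by $i=1,\ldots,n$, and let $v_i^1$ be the first coordinate of $v$ in pair $i$. For $a\in V$,

$$a'W=-\frac\alpha{\sqrt T}\sum_{i=1}^nv_i^1\,U_a(w_i,\theta_i). \tag{24}$$

Let $k=\dim V\ge J/2$. Choose a basis of $V$ that is orthonormal for the quadratic form $E\{U_a^2\}$. Let $X_i\in\Re^k$ list the values $U_a(w_i,\theta_i)$ over this basis. Then $E\{X_iX_i'\}=I$, and Lemma 6 gives $|X_i|^2\le C\rho^{-s}\le Ck$.

Put $S=\frac1n\sum_iX_iX_i'$. The expected squared Frobenius norm of $S-I$ is at most $Ck^2/n$. Its expected trace norm is thus at most $k\sqrt{Ck/n}\le k/8$. Changing one $X_i$ changes the trace norm by at most $Ck/n$. By the bounded differences inequality, the trace norm is at most $k/4$, except with probability $e^{-n/C}$.

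When this bound holds, at least half of the eigenvalues of $S$ are at least $1/2$. By Lemma 6, there is then a subspace $V_1\subset V$, determined by the odd states and of dimension $k_1\ge J/4$, on which

$$\frac1T\sum_iU_a(w_i,\theta_i)^2\ge\rho^3|a|^2/C .$$

Condition on the odd states. By (24), the projection of $W$ on $V_1$, written in a Euclidean orthonormal basis, is $Q(v_1^1,\ldots,v_n^1)'$ with $QQ'\succeq\rho^3I/C$. The event in (23) places this projection within $2\delta\sqrt J\le4\delta\sqrt{k_1}$ of a fixed point. Now (20) proves (23).

**Step 3: counting memory contents.** Condition on the seed, on $x_{2n}$, and on all $J$ continuations. These are independent of the past. Each possible memory content after reading $y_{2n-1}$ determines the $J$ outputs, and also the sums $\sum_{2n\le k<T}H(y_k,\cdot)$ at those outputs. On $\mathcal G$, the past must cancel these sums to within $2\delta$, at separated points. A union bound over the $2^M$ contents, together with (22) and (23), gives

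$$\tfrac18\,16^{-J}\le2^M\Big((C\delta\rho^{-3/2})^{J/4}+e^{-n/C}\Big).$$

If $M\le T/C$ with $C$ large, then $n\ge CJ$, and the term $2^Me^{-n/C}$ is at most half of the left side. Since $M\le J$, it follows that

$$\delta\ge\rho^{3/2}/C\ge M^{-3/(2s)}/C .\qquad\square$$

## 6 Conclusions

The convergence and the $O(1/t)$ tracking property of least squares Q-learning can both be retained with polylogarithmic memory and work per iteration, on general state spaces and with the original stepsize range. Propositions 3 and 4 show that the exponent in $1/t$ is a threshold. It is attainable with polylogarithmic memory, whereas accuracy $T^{-1-\epsilon}$, uniformly over the problem class, takes $T^{2s\epsilon/3}$ bits up to logarithmic factors, for $0<\epsilon<3/(2s)$.

Some limitations remain. Without condition (18), the power of $\log t$ that we need for exact $O(1/t)$ tracking grows with $s$. The lower bound is a minimax statement, and its hard problem depends on $T$. We have not optimized the logarithmic factors or the dependence on $\alpha$, $\beta$, and $\tau$. Our analysis does not address the uncorrected first variant of [YB07].

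## References

[AFKT21] H. Asi, V. Feldman, T. Koren, and K. Talwar, *Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry*, Proc. Int. Conf. Machine Learning, 2021.

[Bal89] K. Ball, *Volumes of sections of cubes and related problems*, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1376, Springer, 1989, 251–260.

[BLM89] J. Bourgain, J. Lindenstrauss, and V. Milman, *Approximation of zonoids by zonotopes*, Acta Math. **162** (1989), 73–141.

[BRS18] J. Bhandari, D. Russo, and R. Singal, *A finite time analysis of temporal difference learning with linear function approximation*, arXiv:1806.02450, 2018.

[CDBM19] S. Chen, A. M. Devraj, A. Bušić, and S. Meyn, *Zap Q-learning for optimal stopping time problems*, arXiv:1904.11538, 2019.

[CV06] D. S. Choi and B. Van Roy, *A generalized Kalman filter for fixed point approximation and efficient temporal-difference learning*, Discrete Event Dyn. Syst. **16** (2006), 207–239.

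[DGIM02] M. Datar, A. Gionis, P. Indyk, and R. Motwani, *Maintaining stream statistics over sliding windows*, SIAM J. Comput. **31** (2002), 1794–1813.

[FGKS15] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford, *Competing with the empirical risk minimizer in a single pass*, Proc. Conf. Learning Theory, 2015.

[HW87] D. Haussler and E. Welzl, *$\epsilon$-nets and simplex range queries*, Discrete Comput. Geom. **2** (1987), 127–151.

[LLW22] Y. Li, H. Lin, and D. P. Woodruff, *The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines*, arXiv:2211.07132, 2022.

[LMWJ20] C. J. Li, W. Mou, M. J. Wainwright, and M. I. Jordan, *ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm*, arXiv:2008.12690, 2020.

[MKW+22] W. Mou, K. Khamaru, M. J. Wainwright, P. L. Bartlett, and M. I. Jordan, *Optimal variance-reduced stochastic approximation in Banach spaces*, arXiv:2201.08518, 2022.

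[MV12] A. McGregor and P. Valiant, *The shifting sands algorithm*, Proc. ACM-SIAM Symp. Discrete Algorithms, 2012.

[NW91] F. J. Narcowich and J. D. Ward, *Norms of inverses and condition numbers for matrices associated with scattered data*, J. Approx. Theory **64** (1991), 69–94.

[TV99] J. N. Tsitsiklis and B. Van Roy, *Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives*, IEEE Trans. Automat. Contr. **44** (1999), 1840–1851.

[YB07] H. Yu and D. P. Bertsekas, *A least squares Q-learning algorithm for optimal stopping problems*, LIDS Report 2731, MIT, 2006, revised 2007.
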